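# Fundamental Limits of Coded Caching: Distinct Demands and Large Caches to Within $O(K^{-4})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the cache network of Maddah-Ali and Niesen with $K$ files and $K$ users who request distinct files. Vijith Kumar, Rai and Jacob found its exact rate memory tradeoff for $M\ge K-1-1/K$, where coded placement lowers the rate by a term of order $K^{-3}$. We study how far this can be carried, using lower bounds that hold for all schemes, linear or not. For bounded $K-M$ we determine the optimal rate to within $O(K^{-4})$. If $m$ is fixed and lies strictly between the integers $L$ and $L+1$, the optimal rate at $M=K-m$ is below the Maddah-Ali–Niesen rate by $L(L+1-m)K^{-3}+O(K^{-4})$. We reach the same accuracy for any number of files $N>(K+1)/2$, when $K(1-M/N)$ is bounded and each demand names $\min(N,K)$ files. For distinct demands and $N=K\ge3$, we prove that $(K-1-1/K,\,1/(K-1))$ is a corner point and that $(K-2,\,2/(K-1))$ is optimal. For distinct demands and $N>K$, the Maddah-Ali–Niesen scheme is exactly optimal when $M\ge N(K-2)/K$ or $M\ge(N+K)/2$.

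## I. Introduction

Coded caching goes back to Maddah-Ali and Niesen [1]. In their $(N,K)$ cache network a server holds $N$ independent files $W_1,\dots,W_N$, each uniform on $F$ bits, and reaches $K\ge2$ users over one shared link. Before the requests are known, user $u$ stores a function $Z_u$ of the files, of at most $MF$ bits. For a demand $\mathbf d=(d_1,\dots,d_K)$ the server broadcasts a function $X_{\mathbf d}$ of the files, of at most $RF$ bits. User $u$ must recover $W_{d_u}$ from $Z_u$ and $X_{\mathbf d}$ without error. We place no restriction on these functions.

Call a demand *admissible* if it names $\min(N,K)$ different files. For $N\ge K$ the requests are then distinct, as in [2]. For $N\le K$ every file is requested, as in [3]. Let $R^*(M)$ be the infimum of $R$ over all $F$ and all schemes that serve every admissible demand. We measure the cache size by
$$x=K(1-M/N),$$
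so that $x=K-M$ when $N=K$. The scheme of [1] has rate $j/(K-j+1)$ at an integer $x=j$. With memory sharing, for an integer $L$ and $\nu=K-L$, its rate is
$$R_{\rm MN}(M)=\frac{(K+1)x-L(L+1)}{\nu(\nu+1)},\qquad L\le x\le L+1. \tag{1}$$

TABLE I lists the previous exact results for large caches. Vijith Kumar, Rai and Jacob [2] beat (1) with the optimal pair $(K-1-\frac1K,\frac1{K-1})$, and extended this pair to fewer files in [3]. Yu, Maddah-Ali and Avestimehr [4, Theorem 4] proved (1) optimal over a long range when *all* demands must be served. Their proof lets many users request the same file, and its conclusion fails for admissible demands, as the pair of [2] shows (see also [7]). Their results on the average rate reach distinct demands in the limit $N\to\infty$ with $K$ fixed. Their other bound [4, Theorem 2] does apply to distinct demands, but for $M\ge N/2$ it gives only $R\ge1-M/N$. For $N=K$ and fixed $x\ge2$, the earlier bounds known to us leave a gap of order $K^{-2}$, which is larger than the gain found in [2]. Coded placement for small caches is studied in [8], [9].

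**TABLE I: Previous exact results for large caches.**

| Work | Demands | Network | Range |
|---|---|---|---|
| Maddah-Ali and Niesen [1] | admissible, or all | any | $x\le1$ |
| Vijith Kumar et al. [2] | admissible | $N=K$ | $x\le1+\frac1K$ |
| Vijith Kumar et al. [3] | admissible | $\frac{K+1}2<N\le K$ | $x\le1+\frac{N-1}{N(K-1)}$ |
| Vijith Kumar et al. [3] | admissible | $N\le\frac{K+1}2$ | $x\le2$ |
| Yu et al. [4] | all | any | $x\le1+\big\lfloor (N-1)/\lceil\frac{2N}{K+1}\rceil\big\rfloor$ |

Our main result, Theorem 4, determines $R^*(M)$ to within $O(K^{-4})$ for bounded $x$ and all $N>(K+1)/2$. To this accuracy, the mechanism of [2], repeated on each interval $L\le x\le L+1$, is the only way to improve on (1). The improvement is largest at $N=K$ and disappears at $N=K+1$. Theorems 2 and 3 give statements for finite $K$, including the exact results in the abstract. Theorem 2 also shows that $R^*\to(1-\mu)/\mu$ when $N=K\to\infty$ and $M/K\to\mu>1/2$, where the earlier bounds give $1-\mu$ in the limit.

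The telescoping sum in our lower bound is adapted from the proof of [4, Theorem 4]. The new ingredient is a short list of opening demands that lets this sum run without repeated requests, at a cost of only $O(K^{-4})$ in rate.

Section II explains the idea on the $(4,4)$ network. Section III gives the scheme against which the bounds are measured. Section IV proves the lower bounds, Section V derives the tradeoff for large caches, and Section VI concludes.

## II. The $(4,4)$ Cache Network

Here [1] achieves $(2,2/3)$ and [2] achieves $(11/4,1/3)$. The lower bound of [2] is $4M+12R\ge15$, which gives only $R\ge7/12$ at $M=2$. The rules used in this example are proved in Section IV.

Measure entropy in units of $F$ bits and take the scheme to be symmetric. Put $h_j=H(W_j|Z_u,W_1,\dots,W_{j-1})$ and $\delta=R-h_1$. Then $h_1\ge\dots\ge h_4$ and $\sum_jh_j\ge4-M$. Once a user knows its requested file, at most $\delta$ of the broadcast remains unknown to it. We bound the entropy of a list of broadcasts by the chain rule, charging each broadcast to a user who decodes a new file from it. That user contributes its uncertainty about the new file, less $\delta$ for each earlier broadcast.

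Condition on $W_1,W_2,W_3$ and let the four users request $W_4$ in turn. The broadcasts have entropy at most 1, so
$$4h_4-6\delta\le1. \tag{2}$$
Next condition on $W_1,W_2$ only. When one user requests $W_3$, somebody else must request $W_4$, and that user has nothing left to contribute about $W_4$ later. One remedy is to give up user 1. Let users 2, 3, 4 in turn request both files, with user 1 always taking the other one. This gives
$$3(h_3+h_4)-6\delta\le2. \tag{3}$$

A better remedy gives up only one file of one user. In TABLE II, user 3 takes $W_4$ at the start, and every other decoding of a new file is counted. The term $g$ is the entropy of the first broadcast given $Z_1,W_1,W_2,W_3$, and it cancels.

**TABLE II: Seven demands for the $(4,4)$ network.**

| Demands | Charged to | Contribution |
|---|---|---|
| $(3,1,4,2)$ | user 1 | $h_3+g$ |
| $(3,4,1,2),\ (1,3,4,2)$ | user 2 | $h_3+h_4-\delta$ |
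| $(4,3,1,2)$ | user 1 | $h_4-g-2\delta$ |
| $(4,1,3,2)$ | user 3 | $h_4-4\delta$ |
| $(4,1,2,3),\ (3,1,2,4)$ | user 4 | $h_3+h_4-5\delta$ |

Adding the last column gives
$$3h_3+4h_4-12\delta\le2. \tag{4}$$
Substitute $\delta=R-h_1$ and use $h_1\ge h_j$. Inequality (3), and twice (2) plus four times (4), become
$$3M+6R\ge10,\qquad 12M+30R\ge43.$$
The first shows that $(2,2/3)$ is optimal. The second shows that $(11/4,1/3)$ is a corner point. Between these two pairs, memory sharing is within $1/54$ of optimal.

## III. A Coding Scheme

Let $N\le K$, $1\le L\le K-1$ and $t=K-1-L$. Write $[K]=\{1,\dots,K\}$. The scheme runs the delivery of [1] for $K-1$ users and serves the remaining user from the same packets. The cached sum of all files comes from [8] and [2], and the use of coefficients for repeated requests comes from [3]. We work over $\mathbb F_4=\{0,1,\omega,\omega^2\}$.

Fix a user $f$ and put $S=[K]\setminus\{f\}$. Split each file into equal subfiles $W_{n,T}$, indexed by the $t$-subsets $T$ of $S$. A user $u\in S$ stores all $W_{n,T}$ with $u\in T$. For user $f$, define
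$$V_{n,Q}=\sum_{i\in S\setminus Q}W_{n,Q\cup\{i\}}\quad(|Q|=t-1),\qquad Y_T=\sum_{n}W_{n,T}\quad(|T|=t).$$
Fix $i_0\in S$. User $f$ stores the $V_{n,Q}$ with $i_0\notin Q$ and the $Y_T$ with $i_0\notin T$. These determine all the others, since in characteristic two
$$\sum_{i\in S\setminus P}V_{n,P\cup\{i\}}=0\quad(|P|=t-2),\qquad \sum_nV_{n,Q}=\sum_{i\in S\setminus Q}Y_{Q\cup\{i\}}.$$

For an admissible demand, the server chooses nonzero coefficients $\beta_j$, $j\in S$. The coefficients of the users in $S$ who request a file $n\ne d_f$ must sum to 1. Those of the users in $S$ who request $d_f$, if there are any, must sum to $\omega$. This is possible because each nonzero element of $\mathbb F_4$ is the sum of the other two nonzero elements, and hence of any positive number of nonzero elements. The server broadcasts
$$X_B=\sum_{j\in B}\beta_jW_{d_j,B\setminus\{j\}},\qquad B\subseteq S,\ |B|=t+1.$$
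A user $u\in S$ obtains a missing subfile $W_{d_u,T}$ from $X_{T\cup\{u\}}$. User $f$ computes
$$\sum_{i\in S\setminus T}X_{T\cup\{i\}}+\sum_{j\in T}\beta_jV_{d_j,T\setminus\{j\}}=\sum_{j\in S}\beta_jW_{d_j,T}. \tag{5}$$
The identity holds because each subfile indexed by a set other than $T$ occurs twice on the left. Adding $Y_T$ to (5) leaves $W_{d_f,T}$ or $(1+\omega)W_{d_f,T}$, so user $f$ decodes as well.

The rate is $\binom{K-1}{t+1}/\binom{K-1}{t}=L/(K-L)$. Each user in $S$ stores $Nt/(K-1)$ files, and user $f$ stores a further $L/(K-1)$. Split the files into $K$ parts and let each user play the role of $f$ on one part. This proves the following.

**Theorem 1.** *For $N\le K$, $1\le L\le K-1$ and admissible demands, the rate $L/(K-L)$ is achievable at*
$$M=N-\frac{L(KN-1)}{K(K-1)},\quad\text{that is, at}\quad x=x_L:=L+\frac{L(N-1)}{N(K-1)}. \tag{6}$$

For $L=1$ this is the pair of [2], [3]. By (1), the pair lies below $R_{\rm MN}$ by
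$$\Gamma_L=\frac{L(2N-K-1)}{N(K-1)\,\nu(\nu+1)}. \tag{7}$$
For $(K+1)/2<N\le K$ and $L\le x\le L+1$, let $\Delta(M)$ equal $0$ at $x=L$ and $x=L+1$, equal $\Gamma_L$ at $x=x_L$, and be linear in between. For $N>K$ let $\Delta(M)=0$. By memory sharing,
$$R^*(M)\le R_A(M):=R_{\rm MN}(M)-\Delta(M).$$

## IV. New Lower Bounds

Take any scheme for the admissible demands, with parameters $(M,R)$. Entropies are in units of $F$ bits, and $W_C$ denotes the files with indices in $C$. Relabelling users and files preserves admissibility. We may therefore space-share all relabelled copies of the scheme, as in [5, Proposition 3.1], and assume that $H(Z_u,W_C)$ depends only on $|C|$. Define
$$h_j=H(W_j|Z_u,W_{[j-1]}),\qquad h=h_1,\qquad \delta=R-h,\qquad \varepsilon=Nh-(N-M).$$
By symmetry $h_1\ge\dots\ge h_N$, and $\sum_jh_j=N-H(Z_u)\ge N-M$. Hence
$$0\le\sum_j(h-h_j)\le\varepsilon,\qquad h=\frac xK+\frac\varepsilon N. \tag{8}$$
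For disjoint $C$ and $G$, the entropy $H(W_G|Z_u,W_C)$ is the sum of the $h_j$ with $|C|<j\le|C|+|G|$. For a list $\mathcal D$ of demands, $X_{\mathcal D}$ denotes their broadcasts.

**Lemma 1.** *We have $\delta\ge0$. If user $u$ requests a file of $C$ in every demand of $\mathcal D$, then*
$$H(X_{\mathcal D}|Z_u,W_C)\le|\mathcal D|\,\delta. \tag{9}$$
*If $X$ and $Y$ are collections of broadcasts and user $u$ can decode $W_G$ from $X$, then*
$$H(X|Y,W_C)\ge H(W_G|Z_u,W_C)+H(X,Y|Z_u,W_{C\cup G})-H(Y|Z_u,W_C). \tag{10}$$

*Proof.* Decodability gives $0\le H(X_{\mathbf d}|Z_u,W_{d_u})=H(X_{\mathbf d}|Z_u)-h\le\delta$, and (9) follows by subadditivity. For (10), we have
$$H(X|Y,W_C)\ge H(X|Z_u,Y,W_C)=H(X,Y|Z_u,W_C)-H(Y|Z_u,W_C).$$
Now insert $W_G$, which is a function of $(X,Z_u)$, in the first term on the right and use the chain rule. ∎

The next lemma supplies all the demands that we need.

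**Lemma 2.** *Let $U$ be a set of $q<N$ files and $B$ a set of users with $|B|+q\le\max(N,K)$. Assign some files of $U$, one-to-one, to users outside $B$. This assignment extends to an admissible demand in which the users of $B$ request files outside $U$ and no file of $U$ is requested twice. If $N>K$, any one unassigned file of $U$ can be left unrequested.*

*Proof.* If $N\ge K$, give the users of $B$ distinct files outside $U$, and give the remaining users distinct unused files. When $N>K$, one file can be avoided in the last step. If $N<K$, there are at least $q$ users outside $B$, so the assignment extends to all of $U$. The other $K-q\ge N-q$ users then cover the files outside $U$. ∎

With $\mathcal D$ empty, the telescoping in the next proof is that of Yu et al. [4, Theorem 4], who let all idle users request one common file. Here only $k$ of the $K$ users take part in the sum. The others absorb the remaining requests, and they recover their contribution through $\mathcal D$.

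**Lemma 3.** *Let $L,s,\alpha\ge1$ be integers with $k=s+L\le K$. Let $G_1,\dots,G_L$ be disjoint sets of files with $1\le|G_l|\le\alpha$. Suppose that their union $U$ has size $q<N$ and that $s+q\le\max(N,K)$. Choose $k$ "main" users, and let $\mathcal D$ be a list of admissible demands in which all main users request files outside $U$. Then*
$$h\sum_{l=1}^L(s+l)|G_l|-k\varepsilon+L\,H(X_{\mathcal D}|W_{[N]\setminus G_L})\le\sum_{l=1}^Ll\,|G_l|+\Big(k|\mathcal D|+\alpha\binom{s+1}2\Big)\delta. \tag{11}$$

*Proof.* Put $C_0=[N]\setminus U$, $C_l=C_{l-1}\cup G_l$ and $\gamma_l=H(W_{G_l}|Z_u,W_{C_{l-1}})$. Label the main users $2-L,\dots,s+1$.

For $r=1,\dots,s$, let round $r$ consist of $\alpha$ admissible demands with the following properties. For $0\le i<L$, user $r-i$ requests only files of $G_{i+1}$, and requests each of them at least once. The other $s$ main users request files of $C_0$. Such demands exist by Lemma 2.

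Let $Y_r$ consist of the broadcasts for $\mathcal D$ and for rounds $1,\dots,r$. For $0\le r\le s$ define
$$g_i(r)=H(Y_r|Z_{r+1-i},W_{C_i})\quad(0\le i<L),\qquad g_L(r)=0.$$
For $0\le i<L$ we have
$$\begin{aligned}
H(Y_0|W_{C_i})+s\gamma_{i+1}+\sum_{r=1}^s\big(g_{i+1}(r)-g_i(r-1)\big)
&\overset{(a)}{\le}H(Y_s|W_{C_i})\\
&\le H(Z_{s+1-i}|W_{C_i})+g_i(s)\\
&\overset{(b)}{=}\sum_{l>i}(|G_l|-\gamma_l)+g_i(s).
\end{aligned}$$
Here $(a)$ follows from the chain rule and (10), applied to round $r$ with $u=r-i$, $C=C_i$ and $G=G_{i+1}$. Step $(b)$ holds because the caches are functions of the independent files.

Sum over $i$. The terms $g_i(r)$ with $i,r\ge1$ cancel, leaving
$$\sum_{l=1}^L(s+l)\gamma_l+\sum_{i=0}^{L-1}H(X_{\mathcal D}|W_{C_i})\le\sum_{l=1}^Ll\,|G_l|+\sum_{r=1}^sg_0(r)+\sum_{i=0}^{L-1}g_i(0).$$
User $r+1$ requests only files of $C_0$ in $\mathcal D$ and in rounds $1,\dots,r$. So (9) gives $g_0(r)\le(|\mathcal D|+\alpha r)\delta$, and likewise $g_i(0)\le|\mathcal D|\delta$. Each of the $L$ entropies on the left is at least $H(X_{\mathcal D}|W_{C_{L-1}})$. Finally, the $\gamma_l$ are sums of $h_j$ over disjoint sets of indices, and $s+l\le k$. By (8), $\sum_l(s+l)\gamma_l\ge h\sum_l(s+l)|G_l|-k\varepsilon$. ∎

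Take $\mathcal D$ empty and all $|G_l|=\alpha$, and substitute $\delta=R-h$. Provided that $k=s+L\le K$, $\alpha L<N$ and $s+\alpha L\le\max(N,K)$, we obtain
$$k(k+1)h-\frac{2k}\alpha\,\varepsilon\le L(L+1)+s(s+1)R. \tag{12}$$
By (8), this is the same as
$$k(k+1)\frac xK+k\Big(\frac{k+1}N-\frac2\alpha\Big)\varepsilon\le L(L+1)+s(s+1)R. \tag{13}$$
When $\alpha(k+1)\ge2N$, the term in $\varepsilon$ can be dropped. What remains is the line (1) for a network with $k$ users and the same $N$ and $M$.

**Theorem 2.** *For admissible demands the following hold.*

1. *If $N>K$ and $M\ge N(K-2)/K$, then $R^*(M)=R_{\rm MN}(M)$.*
2. *If $K\ge3$ and $(K+1)/2<N\le K$, then $R^*(N(K-2)/K)=2/(K-1)$.*
3. *Let $N\ge K$ and $k=\min\{K,\lfloor2M-N\rfloor\}\ge1$. Then $R^*(M)$ is at least the rate (1) of the network with $k$ users. In particular $R^*(M)=R_{\rm MN}(M)$ for $M\ge(N+K)/2$, and in general*
$$\frac k{k+2}\cdot\frac{N-M}M\le R^*(M)\le\frac{N-M}M.$$

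*Proof.* Lemma 1 and (8) give $R\ge h\ge1-M/N$, which settles $x\le1$.

For part 1, use (13) with $L=1$, $k=K$ and $\alpha=N-K+1$. Then $s+\alpha=N$, and $\alpha(K+1)\ge2N$ is equivalent to $N\ge K+1$.

For part 2, use $L=1$, $k=K-1$ and $\alpha=2$. This gives $(K-1)x\le2+(K-1)(K-2)R$, which at $x=2$ matches (1).

For part 3, put $p=1-M/N<1/2$ and $L=\lfloor pk\rfloor$. If $L=0$, the claim is $R\ge p$. Otherwise take $s=k-L\ge1$ and $\alpha=\lceil2N/(k+1)\rceil$. Then
$$s+\alpha L=k+(\alpha-1)L\le k+2Np\le N,$$
so (13) applies and gives the rate for $k$ users. That rate interpolates the convex function $kp/(k(1-p)+1)$, so it is at least $\frac k{k+2}\cdot\frac p{1-p}$. The upper bound $R_{\rm MN}(M)\le(N-M)/M$ is in [4, eq. (25)]. ∎

Giving up users, as in part 3, is too costly to reveal a gain of order $K^{-3}$. We now construct lists $\mathcal D$ that recover their contribution. The first list is the chain argument of [2] in conditional form. The second generalizes TABLE II.

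**Lemma 4.** *Let $U$ be a set of $q<N$ files, and choose $c\ge\max(q,3)$ users. Let $b\in U$, and in (ii) and (iii) let $a$ be another file of $U$. There are lists $\mathcal D$ of admissible demands, in which all users other than the chosen ones request files outside $U$, such that:*

*(i) $|\mathcal D|=c$ and $H(X_{\mathcal D}|W_{[N]\setminus\{b\}})\ge ch-c\varepsilon-\binom c2\delta$;*

*(ii) $|\mathcal D|=2c-1$ and $H(X_{\mathcal D}|W_{[N]\setminus\{a,b\}})\ge(2c-1)h-c\varepsilon-\big((c-1)^2+3\big)\delta$;*

*(iii) if $N>K$, then $|\mathcal D|=2c$ and $H(X_{\mathcal D}|W_{[N]\setminus\{a,b\}})\ge2ch-c\varepsilon-c(c-1)\delta$.*

*Proof.* Label the chosen users $1,\dots,c$. We specify only the requests for $a$ and $b$. Lemma 2 completes each demand, with $B$ the set of the other $K-c$ users, and no further user requests $a$ or $b$ (in (i), $b$). In each case we use the chain rule, bound each term by (10) and (9), and finish with (8).

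For (i), let user $j$ request $b$ in the $j$th demand. The $j$th term is at least $h_N-(j-1)\delta$.

For (iii), give user $j$ two consecutive demands. In one it requests $a$ while $b$ is unrequested, and in the other it requests $b$ while $a$ is unrequested. The pair contributes at least $h_{N-1}+h_N-2(j-1)\delta$.

For (ii), let $X^{ij}$ be the broadcast for a demand in which user $i$ requests $a$ and user $j$ requests $b$. Use the list
$$X^{13},\ X^{12},\ X^{23},\ X^{21},\ X^{31},\quad\text{followed by } X^{j1},\,X^{1j}\text{ for }j=4,\dots,c.$$
All entropies below are also conditioned on $W_{[N]\setminus\{a,b\}}$. Put $g=H(X^{13}|Z_1,W_a)$. Then
$$\begin{aligned}
H(X^{13})&\overset{(a)}{\ge}h_{N-1}+g,\\
H(X^{12},X^{23}|X^{13})&\overset{(b)}{\ge}h_{N-1}+h_N-\delta,\\
H(X^{21}|X^{13},X^{12},X^{23},W_a)&\overset{(c)}{\ge}h_N-g-2\delta,\\
H(X^{31}|X^{13},X^{12},X^{23},X^{21},W_b)&\overset{(d)}{\ge}h_N-4\delta,\\
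H(X^{j1},X^{1j}|\text{earlier broadcasts})&\overset{(e)}{\ge}h_{N-1}+h_N-(2j-3)\delta .
\end{aligned}$$
Each line is an instance of (10):

- In $(a)$, user 1 decodes $W_a$.
- In $(b)$, user 2 decodes both files and requested neither in $X^{13}$.
- In $(c)$, user 1 decodes $W_b$. Given $Z_1$ and $W_a$, the broadcast $X^{13}$ has entropy $g$, and (9) applies to $X^{12}$ and $X^{23}$.
- In $(d)$, user 3 decodes $W_a$ and has not requested it before.
- In $(e)$, user $j$ decodes both files and requested neither in the $2j-3$ earlier demands.

Removing $W_a$ and $W_b$ from the conditions in $(c)$ and $(d)$ only increases the left sides. The right sides add up to $(c-1)h_{N-1}+ch_N-((c-1)^2+3)\delta$. ∎

Choosing all $K$ users in Lemma 4 gives an explicit bound next to the pair of [2].

**Theorem 3.** *For $N=K\ge3$ and distinct demands,*
$$R^*(M)\ge\frac1{K-1}+\frac{K^2-K+6}{(K-1)(K^2-2K+7)}\Big(K-1-\frac1K-M\Big). \tag{14}$$
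*Hence $(K-1-\frac1K,\frac1{K-1})$ is a corner point, and the line $KM+K(K-1)R=K^2-1$ of [2] is not achievable at any smaller cache size. For $K-2\le M\le K-1-\frac1K$,*
$$0\le R_A(M)-R^*(M)\le\frac6{K(K-1)(K^2-2K+7)}.$$

*Proof.* Use Lemma 4(ii) with $c=K$ and $U=\{a,b\}$. The entropy there is at most 2. Substituting $\delta=R-h$ and $h=(x+\varepsilon)/K$ gives
$$(K^2+3)x+3\varepsilon\le2K+K(K^2-2K+4)R.$$
Inequality (13) with $L=\alpha=1$ and $k=K$ reads
$$(K+1)x-(K-1)\varepsilon\le2+K(K-1)R.$$
Add $K-1$ times the first inequality to 3 times the second:
$$K(K^2-K+6)x\le2(K^2-K+3)+K(K-1)(K^2-2K+7)R.$$
This is (14). Its slope is steeper than the slope $-1/(K-1)$ of the line in [2], so the pair is a corner point. On the stated interval, which has length $(K-1)/K$, the slope of $R_A$ is $-K/(K-1)^2$. This differs from the slope of (14) by $6/\big((K-1)^2(K^2-2K+7)\big)$, which gives the last claim. ∎

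For $K=3$, Tian's computer-derived bound $12M+18R\ge29$ [6] is stronger than (14) on this interval, and the optimality of $(1,1)$ is known. We know of no earlier proof of the corner property for $K\ge4$.

## V. The Tradeoff for Large Caches

We now combine Lemmas 3 and 4 and compare the result with the scheme of Section III.

**Theorem 4.** *Fix an integer $L\ge1$. There are constants $A$ and $K_0$, depending only on $L$, with the following property. For all $K\ge K_0$, all $N>(K+1)/2$ and $L\le x\le L+1$, the optimal rate for admissible demands satisfies*
$$R_{\rm MN}(M)-\Delta(M)-\frac A{K^4}\le R^*(M)\le R_{\rm MN}(M)-\Delta(M).$$

*Proof.* The upper bound was shown in Section III. For the lower bound, take a symmetric scheme with $\eta:=R_A(M)-R\ge0$. We must show that $\eta=O(K^{-4})$. Throughout, $K$ is large, $\nu=K-L$, and implied constants depend only on $L$.

*Step 1: many files.* Let $N\ge K+2L$ and $\alpha=\lceil2N/(K+1)\rceil$. We claim that $(\alpha-1)L\le N-K$. This is clear if $\alpha\le3$. Otherwise $N>3K/2$, and for $K\ge6L$,
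$$(\alpha-1)L\le\frac{2NL}{K+1}\le\frac N3\le N-K.$$
So (13) applies with $k=K$ and gives $\eta=0$. From now on, $(K+1)/2<N<K+2L$.

*Step 2: $\delta$ and $\varepsilon$ are $O(K^{-2})$.* By (8) and (1),
$$0\le\delta\le R_{\rm MN}(M)-x/K=O(K^{-2}).$$
Next use (13) with $\alpha=3$, $k=K-2L$ and $s=K-3L$. The coefficient of $\varepsilon$ is at least $K/4$, so
$$\frac K4\,\varepsilon\le L(L+1)+s(s+1)R_{\rm MN}(M)-k(k+1)\frac xK.$$
The right side is linear in $x$. At $x=j\in\{L,L+1\}$ it equals
$$L(L+1)+j(K-6L+j)-j(K-4L+1)+O(K^{-1})=(j-L)(j-L-1)+O(K^{-1}),$$
which is $O(K^{-1})$. Hence $\varepsilon=O(K^{-2})$.

*Step 3: three inequalities.* Put $c=2L+1$. Apply Lemma 3 with $\alpha=2$, $k=K-c$, $s=\nu-c$ and $|G_1|=\dots=|G_{L-1}|=2$. Take $\mathcal D$ from Lemma 4, with the $c$ users that are not main as the chosen users. Both lemmas apply, since $q\le2L<\min(c,N)$ and $s+q\le K$.

Insert the bound of Lemma 4 in (11) and move all terms in $\delta$ to the right. The result has the form
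$$a_1h-(K+O(1))\,\varepsilon\le a_0+a_2\delta,$$
with the coefficients in TABLE III. For $a_2$ we have used $k=\nu+O(1)$ and $s(s+1)=\nu(\nu+1)-2c\nu+O(1)$.

**TABLE III: Coefficients obtained from Lemmas 3 and 4.**

| List | $G_L$ | $a_1$ | $a_0$ | $a_2$ |
|---|---|---|---|---|
| (i) | $\{b\}$ | $(2L-1)s+L^2+Lc=K^2-\nu(\nu+1)-(L-1)c$ | $L^2$ | $\nu(\nu+1)-cK+O(1)$ |
| (ii) | $\{a,b\}$ | $2sL+L(L+1)+L(2c-1)=K^2-\nu^2$ | $L(L+1)$ | $\nu^2+O(1)$ |
| (iii) | $\{a,b\}$ | $2sL+L(L+1)+2Lc=K(K+1)-\nu(\nu+1)$ | $L(L+1)$ | $\nu(\nu+1)+O(1)$ |

By Step 2, the $O(1)$ terms contribute $O(K^{-2})$. Since $h+\delta=R$, the three rows give
$$K^2h-K\varepsilon\le L^2+\nu(\nu+1)R+c\big((L-1)h-K\delta\big)+O(K^{-2}), \tag{15}$$
$$K^2h-K\varepsilon\le L(L+1)+\nu^2R+O(K^{-2}), \tag{16}$$
and, when $N>K$,
$$K(K+1)h-K\varepsilon\le L(L+1)+\nu(\nu+1)R+O(K^{-2}). \tag{17}$$

*Step 4: the case $K<N<K+2L$.* By (8), the left side of (17) is
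$$(K+1)x+\frac{K(K+1-N)}N\,\varepsilon=(K+1)x+O(K^{-2}).$$
Comparing with (1) gives $\nu(\nu+1)\eta=O(K^{-2})$, as required.

*Step 5: the case $N\le K$.* Inequality (12) with $\alpha=1$ and $k=K$ is
$$K(K+1)h-2K\varepsilon\le L(L+1)+\nu(\nu+1)R. \tag{18}$$
Define the nonnegative weights
$$\lambda_1=\frac{K-N}{K-1},\qquad\lambda_2=\frac{2N-K-1}{K-1},$$
whose sum $(N-1)/(K-1)$ lies in $(\frac12,1]$. If we add $\lambda_1$ times (18) to $\lambda_2$ times either (15) or (16), the left side becomes $K(Nh-\varepsilon)=Nx$.

To identify the right sides, consider these values of $(h,\varepsilon,R)$:
$$P_j=\Big(\frac jK,\ 0,\ \frac j{K-j+1}\Big),\qquad P=\Big(\frac L{K-1},\ \frac L{K(K-1)},\ \frac L\nu\Big).$$
By (8), the triples $P_L$, $P$ and $P_{L+1}$ correspond to the three vertices of $R_A$, at $x=L$, $x_L$ and $L+1$. Direct substitution shows the following:

- (18) is an equality at all three triples.
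- (16), without its last term, is an equality at $P$ and $P_{L+1}$.
- (15), without its last two terms, is an equality at $P_L$ and $P$.

So, apart from the omitted terms, each of the two combinations is an equality when $R=R_A(M)$ and $x$ lies on the corresponding segment.

For $x_L\le x\le L+1$, the combination of (18) and (16) therefore gives
$$\big(\lambda_1\nu(\nu+1)+\lambda_2\nu^2\big)\eta=O(K^{-2}),$$
so $\eta=O(K^{-4})$.

For $L\le x\le x_L$ we have $x=L+O(K^{-1})$. Also $h=x/K+O(K^{-3})$ by Step 2, and $\Delta(M)=O(K^{-3})$ by (7). With (1), these estimates give
$$(K+L-1)h=x+\frac{L(L-1)}K+O(K^{-2}),\qquad KR=x+\frac{L(L-1)}K-K\eta+O(K^{-2}).$$
Subtracting, $(L-1)h-K\delta=K\eta+O(K^{-2})$. The combination of (18) and (15) now gives
$$(\lambda_1+\lambda_2)\,\nu(\nu+1)\,\eta\le cK\eta+O(K^{-2}),$$
and again $\eta=O(K^{-4})$. ∎

For fixed $x$ with $L<x<L+1$, we have $x>x_L$ once $K$ is large. Theorem 4 and (7) then give the exact size of the best possible gain:
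$$\lim_{K\to\infty}K^3\big(R_{\rm MN}(M)-R^*(M)\big)=\begin{cases}\big(2-\frac1\theta\big)L(L+1-x),&N\le K,\ N/K\to\theta\in(\frac12,1],\\[3pt] 0,&N>K.\end{cases}$$
For $N=K$ the limit is a sawtooth in $K-M$, and the pair of [2] is the tip of its first tooth.

## VI. Conclusions

We have determined the optimal rate for admissible demands, over all schemes, to within $O(K^{-4})$ when $N>(K+1)/2$ and $K(1-M/N)$ is bounded. The optimal segment of [2] ends exactly at its memory rate pair. The gain recurs on each later interval and is the best possible to leading order. With one more file than users, it vanishes on the first interval and is $O(K^{-4})$ on each later one.

We have not closed the remaining gap. For $N=K$ and $K-2<M<K-1-1/K$, it comes from the term $3\delta$ in Lemma 4(ii), and we do not know whether some scheme can exploit it. The constant in Theorem 4 depends on $L$, so the third-order term is not determined when $K-M$ grows in proportion to $K$. In that regime, Theorem 2 gives the limiting rate for $M/K\to\mu>1/2$.
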